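# Sparse Gaussian Conditional Random Fields at Low Noise: A Cut Condition, Matching Rates, and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the ℓ₁-penalized Gaussian conditional random field becomes more accurate as the data become less noisy. The answer depends on a network flow problem on the output graph. Each output carries a load, the ℓ₁ norm of its edge weights, and what matters is whether the edges have enough capacity to equalize these loads. We prove three results for $m$ samples, $n$ inputs and noise level $\sigma$. 1) If no cut is overloaded and each output has strong inputs of its own, the coefficient error is $O(\sigma\sqrt{\log n/m})$, with no incoherence assumption. 2) If some cut is overloaded, then in high dimensions every value of the penalty gives error at least of order $\min\{1,\sigma^{-1}\sqrt{\log n/m}\}$. This order is attained, so less noise gives a worse estimate. 3) A diagonal correction of the sample covariance removes the effect. For randomly placed sensors feeding a planar grid of $p$ outputs, the transition occurs at $(\log p)^{3/2}$ sensors per output.

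## 1. Introduction

The sparse Gaussian conditional random field (CRF) estimates a graph among outputs, together with edges from inputs to outputs, through one convex program (Sohn & Kim, 2012; Wytock & Kolter, 2013; Yuan & Zhang, 2014). Wytock and Kolter gave a fast Newton method for it, and a recovery guarantee from $O(d^4\log(pn))$ samples for degree $d$ under mutual incoherence. Later work added latent variables (Frot et al., 2015) and further algorithms (McCarter & Kim, 2016; Zhao & Feng, 2026). The statistical guarantees we know of have constants that depend on the natural parameters. Those parameters grow like $\sigma^{-2}$, so the guarantees leave open what happens when the inputs predict the outputs well.

Two earlier results bear on this regime. With one output, the estimator is the natural lasso of Yu & Bien (2019). They show that its regression coefficients are exactly those of the Lasso, while their bound on the relative error of its variance estimate is of order $\sigma^{-1}\sqrt{\log n/m}$. For the joint graphical lasso, Heinävaara et al. (2016) show, by comparing terms of the objective and by simulation, that nearly linear dependencies cause failure. Neither result says whether a CRF with several outputs estimates its coefficients well at low noise.

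We make three contributions. First, we identify a cut condition under which it does, at the Lasso rate. Second, we show that when a cut is overloaded, the $\sigma^{-1}$ error passes from the variances into the coefficients, and we determine the order of the error under the best tuning. Whether this happens is a global property of the model. Third, we give a convex correction that needs no cut condition.

## 2. The sparse Gaussian CRF at low noise

We write $A_j$ for the $j$th column of a matrix $A$. The norms $\|A\|_1$ and $\|A\|_\infty$ are entrywise, $\|A\|_{1,\star}=\sum_{i\ne j}|A_{ij}|$, and $\operatorname{sym}A=(A+A^T)/2$.

Fix $\Lambda^\star\succ0$ in $\mathbb R^{p\times p}$ and $\Theta^\star\in\mathbb R^{n\times p}$. Put $\Sigma=(\Lambda^\star)^{-1}$ and $B=-\Theta^\star\Sigma$. We observe $X\in\mathbb R^{m\times n}$ and
$$Y=XB+\Xi,\qquad\text{rows of }\Xi\text{ i.i.d. }\mathcal N(0,\sigma^2\Sigma).$$
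This is the Gaussian CRF with parameters $\sigma^{-2}(\Lambda^\star,\Theta^\star)$. Changing $\sigma$ changes neither the graph nor the mean. The estimator of Wytock & Kolter (2013) minimizes
$$-\log\det\Lambda+\tfrac1m\|(Y\Lambda+X\Theta)\Lambda^{-1/2}\|_F^2+\lambda\big(\|\Lambda\|_{1,\star}+\|\Theta\|_1\big).\tag{1}$$

The regression of $y_j$ on all other variables is given by the column $\Gamma_j=(\Lambda_j,\Theta_j)$ divided by $-\Lambda_{jj}$. We measure error on these coefficients:
$$e_j=\Big\|\frac{\Lambda^\star_{jj}}{\hat\Lambda_{jj}}\hat\Gamma_j-\Gamma^\star_j\Big\|_1,\qquad \bar e_j=\min\{e_j,1\},\qquad \mathrm{err}=\frac1p\sum_j\bar e_j .$$
This loss ignores the scale of each column, so a biased variance estimate alone incurs no loss.

## 3. Balance

### 3.1. Loads and capacities

For each output define
$$w_i=\|\Theta^\star_i\|_1,\qquad \epsilon_i=\sum_{k\neq i}|\Lambda^\star_{ki}|,\qquad r_i=w_i+\epsilon_i .$$
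We call $r_i$ the *load* and write $\bar r$ for its average. Let $G=\operatorname{diag}(r_i/\Lambda^\star_{ii})$ and $q=\max_i\max\{1+\|B_i\|_1,\,G_{ii}\}$. Fix any margin $\alpha>0$ and set
$$u_i^+=\frac{w_i+q\epsilon_i}{\Lambda^\star_{ii}},\qquad u_i^-=\frac{w_i-q\epsilon_i-\alpha}{\Lambda^\star_{ii}}.$$
For $i\ne j$, the upper and lower *capacities* are
$$\mathrm{cap}^\pm_{ij}=|\Lambda^\star_{ij}|\min\{u_i^\pm-1,\;u_j^\pm+1\}.$$
They may be negative. The cut condition is
$$\sum_{i\in U}(r_i-\bar r)\le\sum_{i\in U,\,j\notin U}\mathrm{cap}_{ij}\qquad\text{for every set }U\text{ of outputs}.\tag{2}$$
The model is *balanced* if (2) holds with $\mathrm{cap}^-$. We quantify failure by the *overload*
$$\nu=\frac1p\max_h\Big\{h^Tr-\sum_{i\ne j}\mathrm{cap}^+_{ij}(h_i-h_j)_+\Big\}.\tag{3}$$
Here $h$ ranges over the vectors $h_i=\sum_j|\Lambda^\star_{ij}|g_{ij}$ with $g$ skew-symmetric and $\|g\|_\infty\le1$.

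On a connected output graph, $\nu>0$ exactly when (2) fails with $\mathrm{cap}^+$. Indeed, the admissible $h$ form a neighborhood of zero among vectors with zero sum. The expression in braces is the integral over $x$ of the left side minus the right side of (2) at $U=\{i:h_i>x\}$.

The two capacities differ only through $u_i^+-u_i^-=(2q\epsilon_i+\alpha)/\Lambda^\star_{ii}$, so they agree in the limit of weak coupling and small margin.

Informally, the penalty tries to shrink column $j$ by an amount set by $r_j$. Since $\hat\Lambda$ is symmetric, adjacent columns cannot shrink by different factors without distorting the coefficients. The multipliers that enforce symmetry form a flow, which shares load between neighbors. The subgradient bounds limit this flow, and load that cannot be shared becomes error. Lemmas 2 and 3 make this precise.

### 3.2. A corrected estimator

This suggests estimating the loads and cancelling them. Write $P_j(l,t)=\sum_{i\neq j}|l_i|+\|t\|_1$.

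**Algorithm 1** (load-corrected CRF)

1. For each $j$, let $\tilde\Gamma_j=(l,t)$ minimize $\frac1m\|Yl+Xt\|_2^2+\lambda P_j(l,t)$ subject to $l_j=1$.
2. Set $\hat G=\operatorname{diag}(P_j(\tilde\Gamma_j))$.
3. Minimize (1) minus $\lambda\operatorname{tr}(\hat G\Lambda)$.

Step 1 is the nodewise Lasso of Meinshausen & Bühlmann (2006). Step 3 is the original convex program with $Y^TY/m$ replaced by $Y^TY/m-\lambda\hat G$, so its Hessian is unchanged.

## 4. Theoretical results

We use the following assumptions, for some $K\ge1$.

1. **Design.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma_x)$ and independent of $\Xi$. We have $\Sigma_x\succeq I/K$, and the diagonal entries of $\Sigma_x$ are at most $K$. Also $p\le n$ and $0<\sigma\le1$.

2. **Bounded parameters.** Every column of $\Lambda^\star$, $\Sigma$ and $\Theta^\star$ has ℓ₁ norm at most $K$.

3. **Strong local inputs.** The columns of $\Theta^\star$ have disjoint supports, and $u_i^-\ge1$ for all $i$. The supports are unknown, and any number of inputs may be irrelevant. Only the upper bounds use this assumption.

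Let $d_\Lambda$ and $d_\Theta$ be the largest numbers of nonzeros in a column of $\Lambda^\star$ and of $\Theta^\star$. Put
$$s=d_\Lambda d_\Theta,\qquad \eta=\sqrt{\log n/m}.$$
Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $\alpha$ and may change between occurrences. The constant $C_0\ge1$ is a fixed, sufficiently large one.

**Theorem 1.** *Under Assumptions 1 and 2, the following hold with probability at least $1-C/n$, simultaneously for all $\lambda$ and all minimizers of (1).*

*(a) If Assumption 3 holds, $m\ge Cs\log n$ and the model is balanced, then*
$$\mathrm{err}\le Cs\lambda\qquad\text{for every }\lambda\ge C_0\sigma\eta .$$

*(b) If $C\log n\le m\le\sqrt n$ and $\sigma\le c\nu$, then*
$$\mathrm{err}\ge c\,\nu\min\{1,\eta/\sigma\}\qquad\text{for every }\lambda>0 .$$

*(c) If Assumption 3 holds, $m\ge Cs\log n$ and $\lambda=C_0\sigma\eta$, then*
$$\mathrm{err}\le C(s\sigma\eta+\eta/\sigma).$$

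Suppose all three assumptions hold, degrees are bounded, $C\log n\le m\le\sqrt n$ and $\sigma$ is small. The theorem then gives
$$\inf_\lambda\mathrm{err}\lesssim\sigma\sqrt{\frac{\log n}{m}}\quad\text{if balanced},\qquad\quad \inf_\lambda\mathrm{err}\asymp\min\Big\{1,\frac1\sigma\sqrt{\frac{\log n}m}\Big\}\quad\text{if }\nu\asymp1 .$$
In the second case, the sample size needed for a fixed small error grows like $\sigma^{-2}\log n$ throughout this range. The lower bound covers every data-dependent choice of $\lambda$.

The next theorem shows that the loss is avoidable.

**Theorem 2.** *Under Assumptions 1–3, let $m\ge C(s+s^2\sigma^2)\log n$ and $\lambda=C_0\sigma\eta$. With probability at least $1-C/n$:*

*(a) The nodewise fits satisfy $\max_j\|\Lambda^\star_{jj}\tilde\Gamma_j-\Gamma_j^\star\|_1\le Cs\sigma\eta$.*

*(b) Step 3 of Algorithm 1 has a minimizer, and every minimizer satisfies $\mathrm{err}\le Cs\eta(\sigma+\eta)$.*

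*(c) The divergence $\mathrm{KL}(\text{true}\,\|\,\text{fitted})$ between the conditional distributions, averaged over the training inputs, is at most $Cps\eta^2$.*

No bound in Theorem 2 deteriorates as $\sigma\to0$. Meinshausen (2008) gave a four-variable Gaussian model in which nodewise regression selects the right graph and the graphical lasso does not. Here the separation is in estimation error, and its size is a factor of order $\sigma^{-2}$ when $\sigma\ge\eta$.

Both theorems are proved in Appendix A.

## 5. Examples

Let $\Lambda^\star$ have unit diagonal and the value $\rho>0$ on every edge of a connected graph. Let the columns of $\Theta^\star$ have disjoint supports, and take $\alpha=1/2$. Proofs are in Appendix B.

### 5.1. Chains and expanders

**Corollary 1.** *Consider a chain of even length.*

1. *If $\rho=0.1$ and every $w_i=5$, the model is balanced and satisfies Assumption 3.*
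2. *If $\rho=0.1$ and the weights alternate between $w$ and $2w$, then $\nu\ge0.008$ for every $w>0$. For $w=5$, Assumption 3 still holds.*
3. *If $\rho=0.2$ and every $w_i=0.2$, then $\nu\ge0.01$.*

Doubling every other input weight thus changes the rate from $\sigma\eta$ to $\min\{1,\eta/\sigma\}$. Separate penalties for $\Lambda$ and $\Theta$ in a fixed ratio do not help. They amount to rescaling the inputs, and item 2 holds at every scale. Item 3 is the chain that Wytock & Kolter (2013) recover experimentally at $\sigma=1$. Theorem 1(b) applies to it once $\sigma$ is small.

On regular graphs, the tolerable variation in the weights is set by the edge expansion $\chi=\min_{0<|U|\le p/2}|\partial U|/|U|$, where $\partial U$ is the set of edges leaving $U$.

**Corollary 2.** *Let the graph be regular of degree at most $0.1/\rho$, and let $w\ge10$ and $0\le\delta\le1$. If $\delta\le\rho\chi/2$, every choice of weights in $[w,(1+\delta)w]$ is balanced and satisfies Assumption 3. If $\delta\ge3\rho\chi$, some such choice has $\nu>0$.*

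### 5.2. Application to randomly placed sensors

Divide $[0,1]^D$ into $p=\ell^D$ equal cubic cells, with one output per cell. Join cells that share a face, with $\rho=1/(20D)$. Place $kp$ sensors independently and uniformly, where $k$ is a perfect $D$th power. Each sensor is an input, with weight $10/k$, to the output of its cell.

**Corollary 3.** *Fix $D$, let $p\to\infty$, and define*
$$k_1=p,\qquad k_2=(\log p)^{3/2},\qquad k_D=\log p\quad(D\ge3).$$
*If $k/k_D\to\infty$, then with probability tending to one the model is balanced and satisfies Assumptions 2 and 3 with a fixed $K$. If $k/k_D\to0$, then $\nu>0$ with probability tending to one.*

In the second case $\nu$ may be small and $K$ may grow with $p$, so Theorem 1(b) describes each realized model as $\sigma\to0$. Denser models fare better here because their loads fluctuate less. The competition between fluctuations inside a set and the cost of its boundary is the one Imry & Ma (1975) identified for magnets in random fields.

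## 6. Conclusion and discussion

Penalizing the natural parameters of a Gaussian CRF shrinks different outputs by different amounts, while symmetry ties the outputs together. At low noise, a cut condition decides whether these two effects are compatible. When they are not, no tuning gives accurate coefficients without a large sample, but a diagonal correction does.

Our results leave three gaps. They do not classify models that satisfy (2) with $\mathrm{cap}^+$ but not with $\mathrm{cap}^-$. The upper bounds require disjoint input supports, although the lower bound does not. Finally, the lower bound concerns the coefficients from which the graph is read, and does not imply that the point forecasts are poor.

# Appendices

## A. Theoretical Analysis

Assumptions 1 and 2 hold throughout. They imply that the eigenvalues and diagonal entries of $\Lambda^\star$ lie in $[1/K,K]$, and that $\|B_i\|_1$, $q$ and $\nu$ are at most $C$.

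Rescale by $(L,T)=\lambda(\Lambda,\Theta)$, which leaves every $e_j$ unchanged. Up to an additive constant, (1) becomes
$$F(L,T)=-\log\det L+\frac{\|(YL+XT)L^{-1/2}\|_F^2}{\lambda m}+P(L,T),$$
where $P(L,T)=\sum_jP_j(L_j,T_j)$. Put $\tau=\sigma^2/\lambda$ and $E=BL+T$, so that $YL+XT=XE+\Xi L$.

The first lemma collects everything we need about the random data. All later arguments in this appendix are deterministic on its event.

**Lemma 1.** *If $m\ge C\log n$, the following hold with probability at least $1-C/n$.*

*(i) $\|X^T\Xi\|_\infty\le Cm\sigma\eta$ and $\|\Xi^T\Xi/m-\sigma^2\Sigma\|_\infty\le C\sigma^2\eta$.*

*(ii) For all $l\in\mathbb R^p$ and $t\in\mathbb R^n$,*
$$\|Bl+t\|_2\le \frac C{\sqrt m}\min\{\|X(Bl+t)\|_2,\ \|Yl+Xt\|_2\}+C\eta\|(l,t)\|_1 .$$

*(iii) If also $m\le\sqrt n$, then $\|X^Tv\|_\infty\ge c\sqrt{\log n}\,\|v\|_2$ for all $v\in\mathbb R^m$.*

The next two lemmas extract a flow from any minimizer.

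**Lemma 2.** *Let $(L,T)$ minimize $F$, and put*
$$R=Y+XTL^{-1},\qquad Z=-\frac{2X^TR}{\lambda m},\qquad N=\frac{R^T\Xi}{\lambda m}.$$
*Then $Z\in\partial\|T\|_1$. Moreover, there is a matrix $Q$ with zero diagonal, $\|Q\|_\infty\le q$ and $\operatorname{sym}Q\in\partial\|L\|_{1,\star}$, such that*
$$L^{-1}+\frac{R^TR}{\lambda m}=Q-B^TZ+N+N^T,\tag{4}$$
$$I-\tfrac12E^TZ=L(Q-B^TZ+N).\tag{5}$$

**Lemma 3.** *In Lemma 2, suppose that $M\ge1$ and $\tau_0,\zeta\ge0$ satisfy*
$$\|N\|_\infty\le M,\qquad |(\Lambda^\star N-\tau_0I)_{jk}|\le M\bar e_j+\zeta\quad\text{for all }j,k .$$
*Then $\nu\le C(M\,\mathrm{err}+\zeta)$.*

For the upper bounds we reverse this construction and turn a flow into a strict dual certificate. Using such certificates to obtain errors linear in the noise is standard for the Lasso (Grasmair et al., 2011). Define
$$\operatorname{dev}_j(l,t)=\big\|(l,t)-(l_j/\Lambda^\star_{jj})\Gamma_j^\star\big\|_1 .$$

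**Lemma 4.** *Under Assumption 3, there is a matrix $J$ such that $J_j^T\Lambda_j^\star=r_j$ and, for all $j,l,t$,*
$$P_j(l,t)-J_j^Tl\ge c\operatorname{dev}_j(l,t)-C\sqrt s\,\|Bl+t\|_2 .\tag{6}$$
*One can take $J=G$. If the model is balanced, one can instead take $J$ with $\operatorname{sym}J=\bar r\Sigma$.*

**Lemma 5.** *Suppose Assumption 3 holds, $m\ge Cs\log n$ and $\lambda\ge C_0\sigma\eta$. Let $J$ be as in Lemma 4, let $H$ be diagonal, and let $\beta\ge0$. Set*
$$a=\frac1{\beta+\tau},\qquad \Omega=\operatorname{sym}J-H-\beta\Sigma,\qquad\theta=a\big(s\lambda+\tau\eta+\|\Omega\|_{\rm op}\big).$$
*If $s\lambda\le c$ and $\theta\le c$, then $F(L,T)-\langle H,L\rangle$ attains its minimum, and every minimizer satisfies*
$$\mathcal D+V\le Cp(as\lambda+\theta^2),\qquad \mathrm{err}\le C(1+1/a)(as\lambda+\theta^2).$$
*Here*
$$\mathcal D=\operatorname{tr}(\Sigma L/a)-p-\log\det(\Sigma L/a),\qquad V=\frac{\|XEL^{-1/2}\|_F^2}{\lambda m}.$$

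*Proof of Theorem 1.* Since $\mathrm{err}\le1$, in (a) and (c) we may assume that $s\lambda$ is below a small constant. In (c) we may assume the same of $\eta/\sigma$.

(a) Apply Lemma 5 with $\operatorname{sym}J=\bar r\Sigma$, $H=0$ and $\beta=\bar r$, so that $\Omega=0$. Assumption 3 gives $w_i\ge1/K$, hence $a\le K$. Also $a\tau\le1$ and $\tau\eta^2\le\lambda$. Therefore $\theta\le Ks\lambda+\eta$ is small, and
$$\theta^2\le2(as\lambda)^2+2a\tau\eta^2\le Cas\lambda .$$
The lemma gives $\mathrm{err}\le Cs\lambda$.

(c) Apply Lemma 5 with $J=G$, $H=0$ and $\beta=0$. Then $a=C_0\eta/\sigma$ is small and $\theta\le Ca$. The lemma gives $\mathrm{err}\le C(s\lambda+a)$.

(b) Since $\|Z\|_\infty\le1$, Lemma 1(iii) gives $\|R_j\|_2\le C\lambda m/\sqrt{\log n}$. Lemma 1(i) gives $\|\Xi_k\|_2\le C\sigma\sqrt m$. Hence, for every $\lambda$,
$$\|N\|_\infty\le C_1\sigma/\eta .\tag{7}$$

Put $\kappa_j=\Lambda^\star_{jj}/L_{jj}$. Because $B\Lambda_j^\star+\Theta_j^\star=0$,
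$$\|\kappa_jL_j-\Lambda_j^\star\|_1\le e_j,\qquad\|\kappa_jE_j\|_1\le Ce_j .\tag{8}$$
Multiply row $j$ of the identity $LN=(XE+\Xi L)^T\Xi/(\lambda m)$ by $\kappa_j$. Using (7), (8) and Lemma 1(i), we get
$$|(\Lambda^\star N-\tau I)_{jk}|\le C\tau\eta+Ce_j\big(\tau+\tau\eta/\sigma+\sigma/\eta\big).\tag{9}$$
Let $M=C_2(1+\sigma/\eta)$ with $C_2$ large. It suffices to show $\mathrm{err}\ge c\nu/M$ in each of three cases.

*Case 1: $\sigma/\eta\le c_1\nu$, for a small constant $c_1$.* By (7), Lemma 3 applies with $\tau_0=0$ and $\zeta=KC_1\sigma/\eta$. We choose $c_1$ so that the term $C\zeta$ is at most $\nu/2$, and the claim follows.

*Case 2: $\tau\le4KC_1\sigma/\eta$.* The right side of (9) is at most $C\sigma+Me_j$. The left side is also at most $K\|N\|_\infty+\tau\le M$. So Lemma 3 applies with $\tau_0=\tau$ and $\zeta=C\sigma$, and the claim follows from $\sigma\le c\nu$.

*Case 3: neither holds.* Then $|(\Lambda^\star N)_{jj}|\le\tau/4$. Dividing (9) with $k=j$ by $\tau$ gives
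$$\tfrac34\le C\eta+Ce_j(1+\eta/\sigma).$$
Since $\eta$ is small and $\eta/\sigma<1/(c_1\nu)$, every $e_j$ is at least $c\nu$. As $\nu\le C$, this gives $\mathrm{err}\ge c\nu$. ∎

*Proof of Theorem 2.* Let $(l,t)=\tilde\Gamma_j-\Gamma_j^\star/\Lambda^\star_{jj}$, so that $l_j=0$. Put $z=\|(l,t)\|_1$ and $v=\|Yl+Xt\|_2/\sqrt m$. The residual of the true column is $\xi=\Xi\Lambda_j^\star/\Lambda^\star_{jj}$. Since $\Lambda_j^{\star T}\Sigma l=l_j=0$, Lemma 1(i) gives
$$|\xi^T(Yl+Xt)|\le Cm\sigma\eta z .$$
By (6) with $J=G$, Lemma 1(ii) and $\sqrt s\,\eta\le c$, the penalty of $\tilde\Gamma_j$ exceeds that of the true column by at least $cz-C\sqrt s\,v$. Optimality therefore yields
$$v^2+\lambda(cz-C\sqrt s\,v)\le C\sigma\eta z .$$
For $C_0$ large this implies $z\le Cs\lambda$, which proves (a). It also gives $\|\hat G-G\|_{\rm op}\le Cs\lambda$.

Now apply Lemma 5 with $J=G$, $H=\hat G$ and $\beta=0$. Here
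$$a=C_0\eta/\sigma,\qquad as\lambda=C_0^2s\eta^2,\qquad \theta\le Cs\eta^2+\eta .$$
The bound on $m$ makes $s\lambda$ and $\theta$ small, and $\theta^2\le Cs\eta^2$. This proves (b). Since $a=1/\tau$, the sum $\mathcal D+V$ is twice the divergence in (c). ∎

### A.1. Proofs of Lemmas

*Proof of Lemma 1.* Part (i) follows from Bernstein's inequality for products of Gaussian variables and a union bound over at most $2n^2$ entries.

For (ii) we use Theorem 1 of Raskutti et al. (2010). It states that if $A\in\mathbb R^{m\times k}$ has i.i.d. $\mathcal N(0,S)$ rows, with $S$ possibly singular, then with probability at least $1-Ce^{-cm}$,
$$\frac{\|Av\|_2}{\sqrt m}\ge\frac14\|S^{1/2}v\|_2-9\sqrt{\max_iS_{ii}}\sqrt{\frac{\log k}m}\,\|v\|_1\quad\text{for all }v .$$
Apply this to $[XB,\,X]$ and to $[Y,\,X]$. In both cases $k\le2n$, $S_{ii}\le C$ and $\|S^{1/2}(l,t)\|_2^2\ge\|Bl+t\|_2^2/K$.

Part (iii) is a version of a bound of Gluskin (1989), which we prove directly. We may assume $n$ is large. For a fixed unit vector $v$, we have $X^Tv\sim\mathcal N(0,\Sigma_x)$. Since $\Sigma_x\succeq I/K$, Anderson's inequality gives
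$$\Pr\Big(\|X^Tv\|_\infty\le\sqrt{\tfrac{\log n}{4K}}\Big)\le\Pr\big(|\mathcal N(0,1)|\le\tfrac12\sqrt{\log n}\big)^n\le e^{-n^{3/4}} .$$
Take a union bound over a $1/n$-net of the sphere, of size at most $(3n)^m\le(3n)^{\sqrt n}$. With probability at least $1-1/n$, all columns of $X$ have norm at most $C\sqrt m$. Passing from the net to the sphere then costs at most $C\sqrt m/n$. ∎

*Proof of Lemma 2.* The differential of $\|(YL+XT)L^{-1/2}\|_F^2$ is
$$2\langle R,\,Y\,dL+X\,dT\rangle-\langle R^TR,\,dL\rangle .$$
Optimality in $T$ gives $Z\in\partial\|T\|_1$. Optimality in $L$ gives a symmetric $S\in\partial\|L\|_{1,\star}$ with
$$L^{-1}+\frac{R^TR}{\lambda m}=S+\frac{Y^TR+R^TY}{\lambda m}=S-\operatorname{sym}(B^TZ)+N+N^T .$$
Set $Q=S+(B^TZ-Z^TB)/2$. This proves (4), and $\|Q\|_\infty\le1+\max_i\|B_i\|_1\le q$.

Since $RL=XE+\Xi L$, we have $LR^TR/(\lambda m)=-\frac12E^TZ+LN^T$. Multiplying (4) on the left by $L$ now gives (5). ∎

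*Proof of Lemma 3.* The diagonal of (4) gives
$$0<\kappa_j\le\Lambda^\star_{jj}(L^{-1})_{jj}\le CM .$$
Multiply row $j$ of (5) by $\kappa_j$, and use (8) and $\Lambda^\star B^T=-\Theta^{\star T}$. This shows that row $j$ of
$$\Lambda^\star Q+\Theta^{\star T}Z+\Lambda^\star N-\operatorname{diag}(\kappa)$$
has entries of size at most $CMe_j$. Each of the four terms has entries of size at most $CM$, so we may replace $e_j$ by $\bar e_j$. With $\delta_j=M\bar e_j+\zeta$, the hypothesis gives
$$\big|\big(\Lambda^\star Q+\Theta^{\star T}Z-\operatorname{diag}(\kappa)+\tau_0I\big)_{jk}\big|\le C\delta_j .\tag{10}$$

Let $S=\operatorname{sym}Q$. For $i\neq j$, put
$$\gamma_{ij}=|\Lambda^\star_{ij}|-\Lambda^\star_{ij}S_{ij}\ge0,\qquad \varphi_{ij}=\tfrac12\Lambda^\star_{ij}(Q_{ij}-Q_{ji})=-\varphi_{ji}.$$
Any $z\in\partial\|v\|_1$ satisfies $0\le\|v^\star\|_1-z^Tv^\star\le2\min\{\|v-v^\star\|_1,\|v^\star\|_1\}$ for every $v^\star$. Subgradients of a norm are unchanged by positive scaling, so
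$$|\Theta_j^{\star T}Z_j-w_j|+\sum_{i\ne j}\gamma_{ij}\le C\bar e_j .$$

*The flow is conserved.* The diagonal of (10) now reads
$$\Big|r_j-\sum_{i\ne j}\varphi_{ji}-\kappa_j+\tau_0\Big|\le C\delta_j .\tag{11}$$

*The flow respects the capacities.* For $i\ne j$, entry $(i,j)$ of (10) gives $\Lambda^\star_{ii}|Q_{ij}|\le w_i+q\epsilon_i+C\delta_i$. That is, $|Q_{ij}|\le u_i^++C\delta_i$. Using both forms
$$\varphi_{ij}=\Lambda^\star_{ij}(Q_{ij}-S_{ij})=\Lambda^\star_{ij}(S_{ij}-Q_{ji}),$$
we obtain $\varphi_{ij}\le\mathrm{cap}^+_{ij}+\gamma_{ij}+C|\Lambda^\star_{ij}|(\delta_i+\delta_j)$. Hence
$$\sum_{i\ne j}(\varphi_{ij}-\mathrm{cap}_{ij}^+)_+\le C\sum_j\delta_j .\tag{12}$$

*Neighboring scales are close.* Symmetry of $L$ gives $\kappa_i(\kappa_jL_{ij})=\kappa_j(\kappa_iL_{ji})$, so
$$|\Lambda^\star_{ij}||\kappa_i-\kappa_j|\le CM\big(|\kappa_jL_{ij}-\Lambda^\star_{ij}|+|\kappa_iL_{ji}-\Lambda^\star_{ji}|\big).$$
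Use this bound when $e_i,e_j\le1$, and the bound $CM|\Lambda^\star_{ij}|$ otherwise. Summing gives
$$\sum_{i,j}|\Lambda^\star_{ij}||\kappa_i-\kappa_j|\le CM\sum_j\bar e_j .\tag{13}$$

Finally, let $h$ be admissible in (3). It sums to zero, $\|h\|_\infty\le K$, and
$$h^T\kappa=\tfrac12\sum_{i,j}|\Lambda^\star_{ij}|g_{ij}(\kappa_i-\kappa_j),\qquad \sum_ih_i\sum_{j\neq i}\varphi_{ij}=\sum_{i\ne j}\varphi_{ij}(h_i-h_j)_+ .$$
Sum (11) against $h$ and apply (12) and (13). The expression in braces in (3) is then at most $C\sum_j\delta_j=Cp(M\,\mathrm{err}+\zeta)$. ∎

*Proof of Lemma 4.* Fix $j$. Let $\operatorname{off}(l,t)$ be the ℓ₁ norm of $(l,t)$ outside the support of $\Gamma_j^\star$. For $y\in\mathbb R^p$ with $y_j=0$, define
$$z(y)=\sum_i\frac{y_i}{w_i}\operatorname{sign}(\Theta_i^\star).$$
The supports are disjoint and $w_i\ge1/K$. Hence $z(y)$ vanishes on the support of $\Theta^\star_j$, and
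$$\Theta^{\star T}z(y)=y,\qquad\|z(y)\|_\infty=\max_i\frac{|y_i|}{w_i},\qquad\|z(y)\|_2\le K\sqrt{d_\Theta}\,\|y\|_2 .$$

*Step 1: errors on the support.* We show that
$$\operatorname{dev}_j(l,t)\le C\operatorname{off}(l,t)+C\sqrt s\,\|Bl+t\|_2 .\tag{14}$$
Subtracting a multiple of $\Gamma_j^\star$ changes neither side, so assume $l_j=0$. Let $v_i=\operatorname{sign}(l_i)$ for neighbors $i$ of $j$, and $v_i=0$ for all other $i\ne j$. Choose $v_j$ so that $(\Lambda^\star v)_j=0$; then $|v_j|\le K^2$.

The vector $z=z(\Lambda^\star v)$ has $B^Tz=-v$, $\|z\|_\infty\le C$ and $\|z\|_2\le C\sqrt s$. Thus
$$v^Tl=z^Tt-z^T(Bl+t)\le C\operatorname{off}(l,t)+C\sqrt s\,\|Bl+t\|_2 .$$
Now (14) follows from
$$\|l\|_1\le v^Tl+\operatorname{off}(l,t),\qquad\|t\|_1\le\operatorname{off}(l,t)+\sqrt s\,\|Bl+t\|_2+C\|l\|_1 .$$

*Step 2: a family of certificates.* Let $Q$ be any matrix supported on the support of $\Lambda^\star$, with $|Q_{ij}|\le u_i^-$ for $i\ne j$ and $|Q_{jj}|\le q$. Since $u_i^-\le G_{ii}\le q$, for $i\ne j$ we have
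$$|(\Lambda^\star Q)_{ij}|\le\Lambda^\star_{ii}u_i^-+q\epsilon_i=w_i-\alpha .$$
Let $y$ be $\Lambda^\star Q_j$ with its $j$th entry set to zero, and put $Z_j=\operatorname{sign}(\Theta_j^\star)-z(y)$. Then $\|Z_j\|_2\le C\sqrt s$. Outside the support of $\Theta_j^\star$, the entries of $Z_j$ have size at most $1-\alpha/K$.

Let $S^\star$ be the sign matrix of the off-diagonal part of $\Lambda^\star$, and let $J=S^\star-B^TZ$. Then $J_j^T\Lambda_j^\star=r_j$, and
$$P_j(l,t)\ge S_j^{\star T}l+Z_j^Tt+c\operatorname{off}(l,t)=J_j^Tl+Z_j^T(Bl+t)+c\operatorname{off}(l,t).$$
Together with (14), this proves (6).

By construction, $\Lambda^\star Q+\Theta^{\star T}Z=\operatorname{diag}(\tilde r)$ with $\tilde r_j=w_j+(\Lambda^\star Q)_{jj}$. Therefore
$$J=S^\star-Q+\Sigma\operatorname{diag}(\tilde r).$$

*Step 3: two choices of $Q$.* The choice $Q=S^\star-G$ is allowed because $u_i^-\ge1$. It gives $\tilde r=0$ and $J=G$.

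Now suppose the model is balanced. The capacities $\mathrm{cap}^-$ are nonnegative. By the supply–demand theorem (Gale, 1957), (2) yields a skew-symmetric $\varphi$, supported on edges, with
$$\varphi_{ij}\le\mathrm{cap}^-_{ij},\qquad\sum_j\varphi_{ij}=r_i-\bar r .$$
Put $Q_{ij}=S^\star_{ij}+\varphi_{ij}/\Lambda^\star_{ij}$ on edges, and zero elsewhere. The two capacities of an edge give
$$-(u_i^-+1)\le\varphi_{ij}/|\Lambda^\star_{ij}|\le u_i^--1,$$
so $|Q_{ij}|\le u_i^-$. Moreover, $\tilde r_j=r_j+\sum_i\varphi_{ij}=\bar r$ and $S^\star-Q$ is skew-symmetric. Hence $\operatorname{sym}J=\bar r\Sigma$. ∎

*Proof of Lemma 5.* Take any $L\succ0$ and any $T$. Let
$$L^0=a\Lambda^\star,\qquad a_j=\frac{L_{jj}}{\Lambda^\star_{jj}},\qquad \mathcal E=\sum_j\operatorname{dev}_j(L_j,T_j)=\sum_ja_je_j .$$
Let $\mu_k>-1$ be the eigenvalues of $A=\Sigma^{1/2}L\Sigma^{1/2}/a-I$. Then $\mathcal D=\sum_k\psi(\mu_k)$, where $\psi(x)=x-\log(1+x)$.

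The trace norm of $L-L^0$ is at most $Ka\|\mu\|_1$, and it bounds the ℓ₁ norm of the diagonal of $L-L^0$. Consequently
$$\|L-L^0\|_1\le\mathcal E+K\sum_j|a_j-a|\le\mathcal E+Ca\|\mu\|_1 .\tag{15}$$

Put $W=\Xi^T\Xi/(\lambda m)-\tau\Sigma$. At $a(\Lambda^\star,\Theta^\star)$, both $E$ and $P-\langle J,L\rangle$ vanish. Expanding the square, the objective at $(L,T)$ minus its value at $a(\Lambda^\star,\Theta^\star)$ equals
$$\mathcal D+V+\big[P(L,T)-\langle J,L\rangle\big]+\frac{2\langle\Xi,XE\rangle}{\lambda m}+\langle W+\Omega,\,L-L^0\rangle .\tag{16}$$

To bound the bracket, let $O$ have unit columns with $O_j^TXE_j=\|XE_j\|_2$. By Cauchy–Schwarz,
$$\sum_j\|XE_j\|_2\le\|OL^{1/2}\|_F\|XEL^{-1/2}\|_F\le\sqrt{\|L\|_1\,\lambda mV}.$$
Apply (6) to each column, and Lemma 1(ii) to $(L_j,T_j)-a_j\Gamma_j^\star$. Since $\sqrt s\,\eta$ is small,
$$P(L,T)-\langle J,L\rangle\ge c\,\mathcal E-C\sqrt{s\lambda V\|L\|_1}\ge c\,\mathcal E-\tfrac12V-Cs\lambda\|L\|_1 .$$
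Here $\|L\|_1\le Kap+\|L-L^0\|_1$.

For the remaining terms, Lemma 1(i) and $\|E\|_1\le C\mathcal E$ give
$$\frac{2|\langle\Xi,XE\rangle|}{\lambda m}\le\frac{C\mathcal E}{C_0},\qquad|\langle W,L-L^0\rangle|\le C\tau\eta\|L-L^0\|_1 .$$
Also $|\langle\Omega,L-L^0\rangle|\le Ka\|\Omega\|_{\rm op}\|\mu\|_1$.

Substitute (15) into these bounds. Since $\tau\eta\le1/C_0$ and $s\lambda$ is small, all negative multiples of $\mathcal E$ are absorbed when $C_0$ is large. So (16) is at least
$$\mathcal D+\tfrac12V+c\,\mathcal E-Cpas\lambda-C\theta\|\mu\|_1 .$$
For $0\le y\le1/2$ and $x>-1$, we have $y|x|\le\psi(x)+y^2$. Taking $y=2C\theta$ shows that (16) is at least
$$\tfrac12(\mathcal D+V)+c\,\mathcal E-Cp(as\lambda+\theta^2).$$
The sublevel sets of the objective are therefore compact, and the minimum is attained. At a minimizer, (16) is nonpositive, so
$$\mathcal D+V+\mathcal E\le Cp(as\lambda+\theta^2).$$

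It remains to bound $\mathrm{err}$. The unit vectors $v_j=(\Lambda^{\star1/2})_j/\sqrt{\Lambda^\star_{jj}}$ satisfy $v_j^TAv_j=a_j/a-1$ and $\sum_jv_jv_j^T\preceq K^2I$. Jensen's inequality gives
$$\sum_j\psi(a_j/a-1)\le\sum_jv_j^T\psi(A)v_j\le K^2\mathcal D .$$
So at most $C\mathcal D$ indices have $a_j<a/2$. Over the other indices, $\sum e_j\le2\mathcal E/a$. Thus $p\cdot\mathrm{err}\le C\mathcal D+2\mathcal E/a$. ∎

## B. Balance for Chains, Expanders and Grids

If $\epsilon=\max_i\epsilon_i<1$, the Neumann series gives $\|\Sigma_j\|_1\le1/(1-\epsilon)$. Hence
$$q\le1+\frac{\max_iw_i}{1-\epsilon}.\tag{17}$$
We call the left side of (2) the surplus of $U$.

*Proof of Corollary 1.* In item 1, $q\le7.25$, so $u_i^-\ge3.05$ and every edge has $\mathrm{cap}^-\ge0.205$. Only the two endpoints can have load below the average, each by at most $0.1$. Every surplus is therefore at most $0.2$.

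For the other items, pairing consecutive vertices shows that the alternating vector $h_i=\pm\rho$ is admissible in (3). The $\epsilon_i$ cancel in $h^Tr$ because $p$ is even.

In item 2, take $h$ positive on the heavy vertices. Then $h^Tr=0.05wp$ and $q\le1+2.5w$, so $\mathrm{cap}^+\le0.1(2.5w-0.8)$ on every edge. Therefore
$$p\nu\ge0.05wp-(p-1)(0.05w-0.016)\ge0.008p .$$
For $w=5$, we have $u_i^-\ge5-2.7-0.5\ge1$.

In item 3, $h^Tr=0$, $q\le4/3$ and $u_i^+\le11/15$. Thus $p\nu\ge(p-1)(0.4)(0.2)(4/15)\ge0.01p$. ∎

*Proof of Corollary 2.* All $\epsilon_i$ are equal and at most $0.1$, and (17) gives $q\le2.4w$. Hence $u_i^--1\ge0.6w$. The surplus of $U$ is at most
$$\delta w\min\{|U|,\,p-|U|\}\le\delta w|\partial U|/\chi ,$$
which proves the first claim.

For the second, give weight $(1+\delta)w$ to a set $U$ attaining $\chi$, and weight $w$ to the rest. Its surplus is at least $\delta w|U|/2\ge1.5\rho w|\partial U|$. Each outgoing edge has $\mathrm{cap}^+\le\rho(1.24w+1)<1.5\rho w$. ∎

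*Proof of Corollary 3.* Let $n_i$ be the number of sensors in cell $i$, so that $w_i=10n_i/k$ has average $10$. Let $W_\infty$ be the least maximal displacement needed to transport the sensors' empirical measure to the uniform measure, and put $\omega=\ell W_\infty$.

We use the following known orders for $n'=kp$ uniform points. With probability tending to one, $W_\infty$ lies between constant multiples of
$$\frac{(\log n')^{3/4}}{\sqrt{n'}}\quad(D=2),\qquad\Big(\frac{\log n'}{n'}\Big)^{1/D}\quad(D\ge3).$$
These are the grid matching theorems of Leighton & Shor (1989) and Shor & Yukich (1991); see García Trillos & Slepčev (2015, Section 1.1). For $D=1$, $W_\infty$ is the Kolmogorov–Smirnov statistic, so $\sqrt{n'}\,W_\infty$ converges in law to a positive random variable. It follows that, in probability, $\omega\to0$ if $k/k_D\to\infty$ and $\omega\to\infty$ if $k/k_D\to0$.

Next we bound the effect of the boundary of the grid. Along a path, the partial sums of degree minus average degree lie in $[-1,1]$. They define a flow of size at most one per edge that equalizes the degrees. Adding these flows over all axis-parallel lines gives
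$$\Big|\sum_{i\in U}(\epsilon_i-\bar\epsilon)\Big|\le\rho|\partial U|,\tag{18}$$
where $\bar\epsilon$ is the average of the $\epsilon_i$.

Suppose $\omega\to0$. Mass transported into or out of the cells of $U$ ends within distance $\omega/\ell$ of a face in $\partial U$. Hence, uniformly in $U$,
$$\Big|\sum_{i\in U}(n_i-k)\Big|=O(\omega)\,k\,|\partial U| .$$
Taking singletons gives $w_i=10+o(1)$, and so $u_i^-\ge8$. By (18), each surplus is at most $(\rho+o(1))|\partial U|$, while each edge has $\mathrm{cap}^-\ge7\rho$. This proves the first claim.

Conversely, suppose $\nu=0$, so that (2) holds with $\mathrm{cap}^+$. Let $w_{\max}=\max_iw_i$. By (17), $u_i^+\le w_{\max}/0.9+0.1$. Applying (2) to a cell of largest weight gives
$$w_{\max}-10.1\le0.1(w_{\max}/0.9-0.9),$$
so $w_{\max}\le11.3$ and $\mathrm{cap}^+\le12\rho$. With (18), every $U$ then satisfies
$$\sum_{i\in U}(n_i-k)\le1.3\rho k|\partial U| .$$
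By Gale's theorem, some flow of at most $1.3\rho k$ per edge equalizes the counts. At most $0.13k$ crosses the faces of any one cell. Thus $n_i\ge0.87k$, and each cell can supply its outflow from its own sensors. No mass moves beyond an adjacent cell, so $\omega\le2\sqrt D$. When $k/k_D\to0$, this event has probability tending to zero. ∎
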